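# Exactness of minimal completions for partial inverse combinatorial optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a partial inverse combinatorial optimization problem, a leader modifies weights so that some optimal solution of a follower contains a set of required elements. A natural method first computes a lightest solution containing these elements and then solves the complete inverse problem for it. We determine when this method is *exact*, that is, optimal for all weights and all weighted $\ell_1$-objectives of the leader. If weights can only be increased, it is exact for all required sets if and only if the follower's set family is built from single elements by parallel and lattice compositions. Among clutters, these are precisely the path families of series-parallel networks. If weights can only be decreased, the answer is generalized matroids, up to elements that always occur together. For weight increases, we also prove a dichotomy for all classes of clutters closed under substitution and parallel composition. Either the method is exact, or the problem is NP-hard already with one required element and the unweighted $\ell_1$-norm.

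**Keywords:** Bilevel Optimization, Inverse Problems, Series-Parallel Networks, Matroids, Complexity Dichotomy

**Mathematics Subject Classification:** 90C27, 90C57, 90C60, 05B35

## 1 Introduction

A partial inverse combinatorial problem (PICP) asks for a cheapest modification of weights after which some optimal solution of a combinatorial problem contains a given set $R$. Once the solution that is to become optimal has been chosen, only a complete inverse problem remains. The obvious choice is a *minimal completion*, i.e. a solution of least original weight among those containing $R$. Several polynomial algorithms work this way [4, 19, 20].

Ley and Merkert [14] study the variant PICP-W+, in which weights can only be increased. They observe that minimal completions can be arbitrarily bad there, and nevertheless use them successfully as the primal heuristic of a branch-and-bound method. A failure is easy to produce. Take arcs $su,uv,vt,ut$ of weights $4,3,2,6$ and $k$ parallel arcs $sv$ of weight $6$, and require $su$ to lie on a shortest $s$-$t$-path. The minimal completion $suvt$ forces the leader to raise all $k$ parallel arcs by one. For the longer path $sut$, it suffices to raise $vt$ by two.

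This leads to the question of this paper: *for which lower-level problems is a minimal completion always the right choice?* It is the analogue for PICPs of asking where the greedy algorithm works. Our main contribution is a complete answer when the leader pays an arbitrary positive cost per unit of change on each element, see Table 1.

| Modifications | Exact for all $R$ if and only if the family is | |
|---|---|---|
| increases | built by parallel and lattice compositions | Theorem 3.1 |
| increases, clutters | series-parallel | Theorem 3.2 |
| decreases | a generalized matroid, up to twins | Theorem 3.4 |
| decreases, clutters | the bases of a matroid, up to twins | Theorem 3.4 |
| both, clutters | the transversals of a partition, up to twins | Corollary 3.5 |

*Table 1: Exactness of minimal completions for all weights and all positive costs. Twins are elements that lie in the same solutions.*

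We then show that for weight increases, the boundary of exactness is also the boundary of tractability. In a class of clutters closed under substitution and parallel composition, a single failure of minimal completions makes PICP-W+ NP-hard, even with unit costs and $|R|=1$.

In Section 2, we give an exactness criterion for a fixed set $R$, apply it to shortest paths and assignments, and review the literature. Section 3 contains the characterizations and Section 4 the dichotomy.

## 2 Partial inverse combinatorial problems (PICPs)

### 2.1 Definition and notation

The lower-level solutions form a family $Y$ of subsets of a finite set $E\neq\emptyset$, and every element lies in some member. We identify sets with their characteristic vectors, write $\chi_e$ for a unit vector, and put $d(y)=\sum_{e\in y}d_e$. The family is a *clutter* if no member contains another.

A *completion* of $R\subseteq E$ is a member containing $R$. We only consider sets $R$ that have one. Given weights $d\in\mathbb R^E$ and costs $c\in\mathbb R^E_{>0}$, the PICP is

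$$\mathrm{opt}=\min\Big\{\sum_{e\in E}c_e|w_e| \;:\; \text{some completion of } R \text{ minimizes } d+w \text{ over } Y\Big\}.$$

The variants PICP-W+ and PICP-W- add the constraint $w\ge0$ and $w\le0$, respectively. A vector $w$ satisfying all constraints is *feasible*. By $c_{inv}(y)$ we denote the least cost of an allowed modification that makes the given member $y$ optimal. Infeasible problems have value $\infty$.

Minimal completions are *exact* for $(Y,R)$ in one of the three variants if $c_{inv}(y)=\mathrm{opt}$ for all $d$, all $c$ and every minimal completion $y$.

A *face* of $Y$ is the set of minimizers of some weight vector. Faces of faces are faces, and so is every nonempty subfamily obtained by fixing coordinates. Two members are *adjacent* if they form a face. We use the following standard property of the polytope $\operatorname{conv}(Y)$.

**(F)** Let $y$ belong to a face $F$. If some member of $F$ differs from $y$ in the element $e$, then so does some member of $F$ adjacent to $y$.

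### 2.2 Optimality conditions

An element is *undecided* if it lies in some but not all completions. Let $e$ be undecided, and suppose that a completion $y$ is adjacent to a member $z$ that is not a completion. We call $e$ *up-critical* if $e\in z\setminus y$ for some such pair, and *down-critical* if $e\in y\setminus z$ for some such pair. The *critical* elements are the up-critical ones for PICP-W+, the down-critical ones for PICP-W-, and both kinds for the unrestricted PICP.

Write $w'\sqsubseteq w$ if each $w'_e$ lies between $0$ and $w_e$. A feasible $w$ is *irreducible* if no other $w'\sqsubseteq w$ is feasible. The feasible set is closed, so below every feasible vector there is an irreducible one.

**Lemma 2.1.** *Let $w$ be irreducible and $e$ undecided. If $w_e>0$, then $e$ is up-critical. If $w_e<0$, then $e$ is down-critical.*

*Proof.* Let $w_e>0$, let $F$ be the face of minimizers of $d+w$, and let $y\in F$ be a completion. No completion in $F$ contains $e$, since it would stay optimal after lowering $w_e$ to $0$. Some member of $F$ contains $e$, since otherwise $y$ would stay optimal after lowering $w_e$ slightly. By (F), $y$ is adjacent to some $z\in F$ containing $e$, and $z$ is not a completion. For $w_e<0$, exchange the roles of containing and avoiding $e$. □

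**Theorem 2.2.** *Let $C$ contain all critical elements. For each $S\subseteq C$ for which one exists, choose a $d$-lightest completion $y_S$ with $y_S\cap C=S$. Then for every feasible $w$, some $w'\sqsubseteq w$ makes one of the $y_S$ optimal. In particular, $\mathrm{opt}=\min_S c_{inv}(y_S)$.*

*Proof.* Let $w'\sqsubseteq w$ be irreducible, let $y$ be a completion minimizing $d+w'$, and put $S=y\cap C$. By Lemma 2.1, $w'$ vanishes wherever $y$ and $y_S$ differ. Since $d(y_S)\le d(y)$, also $y_S$ minimizes $d+w'$. □

Thus it suffices to branch on critical elements, and $2^{|C|}$ complete inverse problems solve the PICP. As $w'\sqsubseteq w$, this remains true under bounds $l^w\le w\le u^w$ with $l^w\le 0\le u^w$, and for every objective that is nondecreasing in each $|w_e|$.

**Theorem 2.3.** *In each variant, minimal completions are exact for $(Y,R)$ if and only if there is no critical element. If there is one, then for every $\alpha\geq 1$ there are $d$ and $c$ such that $c_{inv}(\hat y)>\alpha\cdot\mathrm{opt}$ for all minimal completions $\hat y$.*

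*Proof.* Without critical elements, apply Theorem 2.2 with $C=\emptyset$.

Let $e$ be critical with witnesses $y,z$, and put $\sigma=z_e-y_e\in\{\pm1\}$. Choose $d^0$ whose only minimizers are $y$ and $z$, with all other members heavier by at least one. Put $d=d^0-\sigma\tau\chi_e$. As $e$ is undecided, we can choose $\tau>0$ so large that every minimal completion $\hat y$ agrees with $z$ in $e$. Then $\hat y\notin\{y,z\}$ and

$$d(\hat y)-d(z)=d^0(\hat y)-d^0(z)\ge1.$$

Modifying $e$ does not affect this difference. Set $c_e=1$ and all other costs to $\alpha\tau+1$. Then $c_{inv}(\hat y)\ge\alpha\tau+1$, whereas $w=\sigma\tau\chi_e$ is feasible and costs $\tau$. □

### 2.3 Two lower-level problems

For two of the examples in [14], the criterion for PICP-W+ is easy to test. A node of the branch-and-bound tree that passes the test is solved by its primal heuristic and can be closed without a dual bound.

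**Example: shortest path.** Let $Y$ consist of the $s$-$t$-paths of a directed acyclic graph in which every arc lies on such a path. Two paths are adjacent exactly if one arises from the other by replacing a subpath with a single detour, whose inner vertices avoid the path. Let $H$ be the union of all completions.

**Proposition 2.4.** *Minimal completions are exact for PICP-W+ if and only if every vertex of $H$ that is incident to an arc outside $H$ lies on all completions.*

*Proof.* Suppose that a vertex $p$ of $H$ is incident to an arc $f\notin H$ and is avoided by a completion $y$. By symmetry, let $f$ leave $p$. Take an $s$-$t$-path that reaches $p$ within $H$ and continues with $f$. Its part between the last vertex of $y$ before $p$ and the first vertex of $y$ after $p$ is a detour from $y$. The resulting path $z$ contains $f$, so it is not a completion. The arc of $z$ entering $p$ lies in $H$ but not in $y$, and hence is up-critical.

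Conversely, let $e$ be up-critical with witnesses $y,z$. Fix a topological order. Each required arc is the only arc of $H$ in the cut directly behind its tail, so every $s$-$t$-path in $H$ is a completion. The detour $z\setminus y$ therefore contains an arc outside $H$ as well as the arc $e\in H$. Two consecutive arcs of different kinds meet at a vertex that violates the condition. □

The test takes linear time. One finds $H$ by graph searches between consecutive required arcs. A vertex of $H$ lies on all completions exactly if no arc of $H$ jumps over it in the topological order.

**Example: assignment.** Let $Y$ consist of the perfect matchings of a simple connected bipartite graph in which every edge lies in a perfect matching. Two matchings are adjacent exactly if their symmetric difference is one cycle.

**Proposition 2.5.** *For $R\ne\emptyset$, minimal completions are exact for PICP-W+ if and only if $R$ has only one completion.*

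*Proof.* A unique completion leaves no element undecided. Otherwise, the union $H$ of all completions has a component $S$ with more than one edge. Completions can be chosen independently on the components of $H$, and every vertex of $S$ has degree at least two in $S$. Each required edge is a component of its own, so $S$ is not spanning.

Let $y$ be a completion. Orient the edges of $y$ from right to left and all others from left to right. Both the whole graph and $S$ become strongly connected, as each is connected and covered by its perfect matchings [16, Chapter 4]. Hence there is a directed path $W$ from some $p\in V(S)$ to some $q\in V(S)$ whose interior is nonempty and avoids $S$. Its end edges are not in $y$, so $p$ is on the left and $q$ on the right.

By changing $y$ within $S$, we may assume $pq\notin y$. Then a directed $q$-$p$-path in $S$ contains an edge $e\notin y$, and forms an alternating cycle with $W$. Switching $y$ along this cycle gives an adjacent matching $z\ni e$. It contains the first edge of $W$, which is not in $H$. So $z$ is not a completion and $e$ is up-critical. □

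### 2.4 Existing literature

**Positive results.** If the lower level is solvable in polynomial time for all weights, so is the complete inverse problem [1], also with only weight increases [14, Theorem 2.6]. Minimal completions solve PICP-W- for spanning trees [4] and matroids [20]. Thus, sufficiency for matroids in Theorem 3.4 is known.

With unit costs and decreases allowed, minimal completions also solve the problem for linear programs in standard form with 0-1 optima, including assignment [19]. Theorem 3.4 shows that outside generalized matroids with twins, such results cannot extend to arbitrary costs. For matroids under the unweighted $\ell_\infty$-norm, see [3]. Lai and Orlin [13] give polynomial algorithms for the related preprocessing problem on matroids and lattices. We know of no earlier converse to any of these results.

**Hardness results.** NP-hardness has been proved separately for minimum cuts [8], for spanning trees [3, 15], and for shortest paths and assignments [13, 14]. Grüne et al. [10] prove a general $\Sigma_2^P$-hardness theorem for a large class of NP-hard lower-level problems. In contrast, the lower-level problems in our reduction are solved by a simple recursion.

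**Related structure.** Conditions (C) and (D) below say that elements behave as complements and substitutes, respectively. Such behaviour is classical for lattices [18], for network flows [7] and for M$^\natural$-concave functions [6]. The idea of reading it off from edge directions appears in [2]. Our proofs use four published results.

- Every graph with at least two vertices and no induced path on four vertices is disconnected or has a disconnected complement [17].
- A clutter is series-parallel, i.e. defines a read-once Boolean function, if and only if every member meets every minimal transversal in exactly one element [11, 12]. A transversal is a set that meets all members.
- A family is the set of bases of a matroid if and only if adjacent members differ by a vector $\chi_e-\chi_f$ [9].
- A family is a generalized matroid (an M$^\natural$-convex set of 0-1 vectors) if and only if adjacent members differ by a vector $\pm\chi_e$ or $\chi_e-\chi_f$ [5, Section 17].

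## 3 Characterizations

### 3.1 PICP with only weight increases (PICP-W+)

Let $Y_1,\dots,Y_k$ be families on disjoint ground sets $E_1,\dots,E_k$. Their *parallel composition* is $Y_1\cup\dots\cup Y_k$. For a nonempty family $L$ of subsets of $[k]$ that is closed under union and intersection, their *lattice composition* is

$$L[Y_1,\dots,Y_k]=\Big\{\bigcup_{i\in J}y_i \;:\; J\in L,\ y_i\in Y_i\Big\}.$$

The case $L=\{[k]\}$ is the *series composition*. Two elements are *compatible* if some member contains both.

**Theorem 3.1.** *For PICP-W+, the following are equivalent.*

1. *Minimal completions are exact for every $R$.*
2. *Minimal completions are exact for every $R$ with $|R|=1$.*
3. *$Y$ can be built from families $\{\{e\}\}$ by parallel and lattice compositions.*

The class in statement 3 contains the path families of series-parallel networks and the feasible sets of closure problems, nested in any way.

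*Proof.* We show that each statement is equivalent to the following condition.

**(C)** If $y$ and $z$ are adjacent, no element of $y\setminus z$ is compatible with an element of $z\setminus y$.

If $e$ is up-critical for $R$ with witnesses $y,z$, then any $r\in R\setminus z$ lies in $y\setminus z$ and is compatible with $e$. Conversely, if $r\in y\setminus z$ and $e\in z\setminus y$ violate (C), then $e$ is up-critical for $\{r\}$. By Theorem 2.3, statements 1 and 2 are equivalent to (C).

Condition (C) is inherited by faces. It is also equivalent to:

**(C′)** If two compatible elements each lie in a member of a face $F$, then some member of $F$ contains both.

Indeed, (C) is (C′) for faces with two members. If (C′) fails for $r,e$, then the members of $F$ containing $r$ or $e$ form a face, in which (F) yields a violation of (C).

**Sufficiency.** We show that both compositions preserve (C′). Fix weights, and let $r,e$ be compatible elements that each lie in an optimal solution. In a parallel composition, both belong to the same $E_i$, and we apply (C′) for $Y_i$.

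In a lattice composition, let $m_i$ be the least weight in $Y_i$. The optimal solutions arise by choosing $J\in L$ that minimizes $\sum_{i\in J}m_i$, and a minimizer in $Y_i$ for each $i\in J$. If $r,e$ belong to the same $E_i$, apply (C′) for $Y_i$. Otherwise, use that the union of two minimizing sets $J$ is again minimizing.

**Necessity.** Assume (C) and use induction on $|E|$. For $|E|=1$, the family is $\{\{e\}\}$ or $\{\emptyset,\{e\}\}$, and both are of the stated form. Let $|E|\ge2$, and let $G$ be the graph on $E$ that joins compatible elements. Every member is a clique of $G$.

Suppose that $e_1,e_2,e_3,e_4$ is an induced path in $G$. Give these elements the weights $-2,-1,-1,-2$ and all others weight $0$. The optimal solutions meet the path in $\{e_1,e_2\}$ or in $\{e_3,e_4\}$, and both cases occur. So $e_2,e_3$ violate (C′). By [17], $G$ or its complement is therefore disconnected.

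If $G$ is disconnected, then $Y$ is the parallel composition of the faces $\{y\in Y: y\subseteq E_i\}$, where the $E_i$ are the components. We are done by induction.

Otherwise, let $E_1,\dots,E_k$ with $k\ge2$ be the components of the complement. Elements of different parts are compatible. By [17], each $G[E_i]$ is a single vertex or disconnected. Let $Z_i$ be the family of nonempty traces $y\cap E_i$ with $y\in Y$.

*Step 1: If $y\cap E_i=u\in Z_i$ and $v\in Z_i$, then $(y\setminus E_i)\cup v\in Y$.* This is trivial for $|E_i|=1$. Otherwise we may assume that $u$ and $v$ lie in different components of $G[E_i]$, since we can pass through a third trace.

Put weight $-1/|u|$ on the elements of $u$, weight $-1/|v|$ on those of $v$, weight $1$ on the rest of $E_i$, and $0$ elsewhere. Every trace lies in one component, so the minimizers are the members with trace $u$ or $v$. By (F), $y$ is adjacent to a member $z$ with trace $v$. Now $u\subseteq y\setminus z$ and $v\subseteq z\setminus y$, and each element outside $E_i$ is compatible with all of $E_i$. By (C), $y$ and $z$ agree outside $E_i$.

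Let $L$ consist of the sets $\{i: y\cap E_i\ne\emptyset\}$ for $y\in Y$. By Step 1, $Y$ consists of all unions $\bigcup_{i\in J}u_i$ with $J\in L$ and $u_i\in Z_i$.

*Step 2: $L$ is closed under union and intersection.* Fix inclusion-minimal $u_i\in Z_i$. The members contained in $\bigcup_i u_i$ form a face, which is an injective linear image of $L$. By (C), adjacent members of $L$ are thus comparable under inclusion.

Given $J,J'\in L$, let $K$ be inclusion-maximal in the face of $L$ formed by the subsets of $J\cup J'$. If $K$ missed some $i\in J\cup J'$, then (F) would give an adjacent member of this face containing $i$, and hence strictly containing $K$. So $J\cup J'=K\in L$. The argument for intersections is symmetric.

*Step 3: The parts satisfy (C).* For each $i$, choose $J\in L$ with $i\in J$, and with $J\setminus\{i\}\notin L$ if possible. Fix a member $y$ that meets exactly the parts in $J$. Let $Y_i$ consist of the traces on $E_i$ of the members that agree with $y$ outside $E_i$. These members form a face, so $Y_i$ satisfies (C).

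Either $Y_i=Z_i$, or $Y_i=Z_i\cup\{\emptyset\}$ and $L$ is closed under deleting $i$. Hence $Y=L[Y_1,\dots,Y_k]$, and induction applies to the $Y_i$. □

### 3.2 Clutters, positive weights and unit costs

A clutter is *series-parallel* if it is built from families $\{\{e\}\}$ by series and parallel compositions. Equivalently, it is the family of $s$-$t$-paths of a two-terminal series-parallel network. To replace an element by *parallel copies* means that each member containing it uses exactly one, arbitrary, copy instead.

**Theorem 3.2.** *For a clutter $Y$, minimal completions are exact for PICP-W+ and every $R$ if and only if $Y$ is series-parallel. Otherwise, they already fail with $|R|=1$ and positive integer weights.*

*In a class of clutters closed under introducing parallel copies, their worst-case approximation ratio with unit costs on at most $m$ elements is either $1$ or $\Theta(m)$.*

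The proof, and also the reduction in Section 4, rests on the fact that the example from the introduction is hidden in every clutter that is not series-parallel.

**Lemma 3.3.** *If a clutter $Y$ is not series-parallel, then there are elements $r,e$ and positive integer weights $a$ with exactly three minimizers $x,y,z$, where*

$$r,e\in x,\qquad y\cap\{r,e\}=\{r\},\qquad z\cap\{r,e\}=\{e\}.$$

*Proof.* By [11, 12], some minimal transversal $B$ meets some member $x^0$ in at least two elements. For this $B$, choose $x^0$ such that $B'=x^0\cap B$ is inclusion-minimal among the traces of size at least two. A member avoiding $B\setminus B'$ then has trace $B'$ or a singleton trace. Every trace $\{b\}$ with $b\in B'$ occurs, since $B$ is minimal.

Give $E\setminus B$ positive rational weights with pairwise distinct subset sums. Let $x^0\setminus B$ have total weight less than $1$, and let each element outside $x^0\cup B$ have weight greater than $|B'|$. Let $\mu_0$ be the least weight outside $B$ of a member with trace $B'$, and define $\mu_b$ likewise for the trace $\{b\}$, $b\in B'$. Then $\mu_0<1$. Moreover, $\mu_b>|B'|$, because a member with trace $\{b\}$ is not contained in $x^0$.

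Choose distinct $r,e\in B'$ with $\mu_r\le\mu_e\le\mu_b$ for all other $b\in B'$. For a parameter $T\ge\mu_e$, put

$$a_r=T-\mu_r,\qquad a_e=T-\mu_e,\qquad a_b=1+\max\{T-\mu_b,0\}\quad(b\in B'\setminus\{r,e\}),$$

and give each element of $B\setminus B'$ weight $T+1$. The lightest members with traces $\{r\}$ and $\{e\}$ have weight $T$. All members with a trace other than $\{r\}$, $\{e\}$ and $B'$ are heavier.

The lightest member with trace $B'$ has weight $h(T)=\mu_0+\sum_{b\in B'}a_b$. The function $h$ is continuous and piecewise linear with slopes at least two, and

$$h(\mu_e)-\mu_e=\mu_0+|B'|-2-\mu_r<0.$$

So $h(T)=T$ for some rational $T>\mu_e$. For this $T$, all weights are positive. By the distinct subset sums, each of the three traces has a unique minimizer. Scaling to integers completes the proof. □

*Proof of Theorem 3.2.* Exactness for series-parallel clutters follows from Theorem 3.1.

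Otherwise, apply Lemma 3.3, let $T=a(x)$, and set $R=\{r\}$ and $d=3a+\chi_r-\chi_e$. Then $z,x,y$ have weights $3T-1$, $3T$, $3T+1$, and all other members weigh at least $3T+2$. Thus $x$ is the minimal completion. Making it optimal requires a total increase of at least one on $z\setminus x$, a set that avoids $r$ and $e$. In contrast, raising $e$ by two makes $y$ optimal. With cost $1$ on $e$ and cost $k$ elsewhere, the ratio is at least $k/2$.

For unit costs, replace every element other than $r,e$ by $k$ parallel copies. For a minimal completion, each of $k$ disjoint copies of $z\setminus x$ must then be raised by one. The ratio is again at least $k/2$, on at most $k|E|$ elements.

For the upper bound, let $\hat y$ be a minimal completion in any clutter on $m$ elements, and let $\Delta=d(\hat y)-\min_{y'\in Y}d(y')$. With unit costs, $\mathrm{opt}\ge\Delta$. Raising all elements outside $\hat y$ by $\Delta$ makes $\hat y$ optimal and costs at most $m\Delta$. □

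### 3.3 PICP with only weight decreases (PICP-W-) and with arbitrary modifications

Two elements are *twins* if they lie in the same members. Let $\bar Y$ arise from $Y$ by keeping one element from each class of twins. This does not change adjacency.

**Theorem 3.4.** *For PICP-W-, minimal completions are exact for every $R$ if and only if $\bar Y$ is a generalized matroid. It suffices to consider $|R|=1$. For a clutter, the condition means that $\bar Y$ is the set of bases of a matroid.*

*Proof.* Consider the following condition.

**(D)** If $y$ and $z$ are adjacent, all elements of $y\setminus z$ are twins.

If $e$ is down-critical for $R$ with witnesses $y,z$, then $e$ and any $r\in R\setminus z$ lie in $y\setminus z$. They are not twins, since some completion avoids $e$. Conversely, let $r,e\in y\setminus z$ violate (D), named so that some member contains $r$ but not $e$. Then $e$ is down-critical for $\{r\}$. By Theorem 2.3, both exactness statements are equivalent to (D).

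Condition (D) says that adjacent members of $\bar Y$ differ by $\pm\chi_e$ or $\chi_e-\chi_f$. In a clutter, only the second form can occur. The claims follow from [5, 9]. □

**Corollary 3.5.** *For a clutter and arbitrary modifications, minimal completions are exact for every $R$ if and only if $\bar Y$ consists of all sets that take exactly one element from each class of a partition.*

*Proof.* By Theorem 2.3, exactness means that both (C) and (D) hold. The stated families satisfy both. Conversely, (D) makes $\bar Y$ the set of bases of a matroid. By (C), adjacent bases exchange two elements that lie in no common basis, i.e. two parallel elements. As the graph of a polytope is connected, all bases meet the same parallel classes. Every element lies in a basis, so the bases are the transversals of the partition into parallel classes. □

## 4 Complexity results

### 4.1 A dichotomy for PICP-W+

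To *substitute* a clutter $Y'$ on a disjoint ground set for an element $r$ of $Y$, replace each member $y\ni r$ by all sets $(y\setminus\{r\})\cup y'$ with $y'\in Y'$. For paths, this replaces an arc by a two-terminal network. Substitutions involving the *pair* $\{\{1\},\{2\}\}$ produce parallel copies and parallel compositions. Classes of clutters are understood up to renaming elements.

**Theorem 4.1.** *Let $\mathcal C$ be a class of clutters that contains the pair and is closed under substitution.*

1. *If all clutters in $\mathcal C$ are series-parallel, then minimal completions are exact. Hence PICP-W+ on $\mathcal C$ is solvable in polynomial time whenever the lower-level problem is for all weight vectors.*
2. *Otherwise, fix any $Y\in\mathcal C$ that is not series-parallel. The decision version of PICP-W+ is NP-complete on clutters given by substitution expressions in $Y$ and the pair. This holds even with $|R|=1$, unit costs and positive integer weights.*

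Closure under substitution cannot be dropped. The spanning trees of a triangle do not form a series-parallel clutter, but PICP-W+ for spanning trees with $|R|=1$ is solvable in polynomial time [15].

*Proof.* Part 1 follows from Theorem 3.2 and [1]. A minimal completion is found by giving the required elements very negative weights.

In part 2, the lower level can be solved by recursion over the expression. A completion is therefore a certificate that can be checked by solving a complete inverse problem, so the problem is in NP.

We reduce from Subset Sum. Given positive integers $p_1,\dots,p_n$ and $q\le N:=\sum_i p_i$, the question is whether $p(I)=q$ for some $I\subseteq[n]$.

**Construction of instance.** Take $r,e,a,x,y,z$ from Lemma 3.3 and let $T=a(x)=a(y)=a(z)$. Every other member of $Y$ has $a$-weight at least $T+1$. Let $Y'$ arise from $Y$ by replacing each element except $r$ by two parallel copies, called the first and the second.

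Put $Y_0=\{\{r_0\}\}$. For $i\in[n]$, obtain $Y_i$ by substituting $Y_{i-1}$ for $r$ in a fresh copy of $Y'$. The new elements form *level $i$*. Our instance is

$$Y^*=Y_n\cup\{\{h_1\},\{h_2\}\}\in\mathcal C,\qquad R=\{r_0\}.$$

Define

$$s_i=(2(n-i)+3)\,p_i,\qquad D=(2n+2)N,\qquad A=2nD+2N-\sum_i s_i,$$

$$K=A+q,\qquad M=K+D+N,\qquad M_i=M\,T^i a_r^{\,n-i}\quad(0\le i\le n).$$

Then $\sum_i s_i\le D-N$, $A>0$, $M_i\ge M$ and $M_ia_r=M_{i-1}T$. The weights $d$ are as follows.

| Element | Weight |
|---|---|
| $r_0$ | $M_0T+D$ |
| both copies of $f\notin\{r,e\}$ on level $i$ | $M_ia_f$ |
| first copy of $e$ on level $i$ | $M_ia_e-p_i$ |
| second copy of $e$ on level $i$ | $M_ia_e-p_i+s_i$ |
| $h_1,h_2$ | $M_nT+D-q$ |

All weights are positive integers of polynomial encoding length.

For $I\subseteq[n]$, let $Q^I$ be the completion that chooses $x$ on the levels in $I$, chooses $y$ on the other levels, and uses only first copies. Put

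$$\rho_i=D-p(I\cap[i]),\qquad \kappa_i=\begin{cases}2(\rho_i+p_i), & i\in I,\\ 2(\rho_i+p_i)-s_i, & i\notin I.\end{cases}$$

Note that $D-N\le\rho_i\le D$. Since $M_ia_r=M_{i-1}T$, induction shows that the part of $Q^I$ in $Y_i$ has weight $M_iT+\rho_i$. In particular, $d(Q^I)-d(h_j)=q-p(I)$. Furthermore,

$$\sum_i\kappa_i=A+\sum_{j\in I}\big(s_j-2(n-j+1)p_j\big)=A+p(I),$$

and hence

$$\sum_i\kappa_i+2\max\{q-p(I),0\}=K+|p(I)-q|. \tag{1}$$

**Claim.** There is a feasible modification of total size at most $K$ if and only if $p(I)=q$ for some $I$.

**Forward direction.** Let $p(I)=q$. Modify the weights on level $i$ as follows.

- If $i\in I$, choose an element of $z\setminus x$, which exists as $Y$ is a clutter. Raise both of its copies by $\rho_i+p_i$.
- If $i\notin I$, raise the first copy of $e$ by $\rho_i+p_i$ and the second by $\rho_i+p_i-s_i\ge0$.

No element of $Q^I$ is raised, and the total increase is $K$ by (1).

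We show by induction that every member of $Y_i$ now weighs at least $M_iT+\rho_i$. This is clear for $i=0$. For $i\ge1$, the part substituted for $r$ weighs at least $M_ia_r+\rho_{i-1}$. Distinguish by the member of $Y$ chosen on level $i$.

- For $z$, the weight is at least $M_iT-p_i+(\rho_i+p_i)$.
- For $y$, it is at least $M_iT+\rho_{i-1}\ge M_iT+\rho_i$.
- For $x$, it is at least $M_iT+\rho_{i-1}-p_i=M_iT+\rho_i$ if $i\in I$, and at least $M_iT+2\rho_i$ otherwise.
- For any other member, it is at least $M_i(T+1)-p_i\ge M_iT+D$.

So $Q^I$ is optimal in $Y_n$. It ties with $\{h_1\}$ and $\{h_2\}$, and is thus optimal in $Y^*$.

**Backward direction.** Let $w\ge0$ with $\sum_f w_f\le K$ make a completion $Q$ optimal. Resetting $w$ to zero on $Q$ keeps $Q$ optimal, so assume that $w$ vanishes on $Q$.

We may also assume that $Q$ uses only first copies. For elements other than $e$, this is a matter of renaming. If $Q$ uses the second copy of $e$ on level $i$, switch to the first copy and reset $w$ to zero there. The weight of $Q$ drops by $s_i$. Every member using the first copy is now exactly $s_i$ lighter than its counterpart using the second copy, whose weight has not changed. So the new $Q$ is optimal.

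On each level $i$, the completion $Q$ chooses a member $Q_i\in Y$ containing $r$, and

$$d(Q)=M_nT+D+\sum_{i}M_i\big(a(Q_i)-T\big)-\sum_{i:\,e\in Q_i}p_i .$$

If some $Q_i\notin\{x,y\}$, then $d(Q)-d(h_1)\ge M-N+q>K$, which exceeds the budget. Hence $Q=Q^I$ for some $I$.

Fix $i$. For $j=1,2$, let $Z^j\in Y_i$ be the version of $z$ on level $i$ that uses first copies on $z\cap Q_i$ and $j$-th copies on $z\setminus Q_i$. Replacing the part of $Q$ in $Y_i$ by $Z^j$ gives a member of $Y^*$. Optimality of $Q$ therefore implies

$$w(Z^j\setminus Q)\ge M_iT+\rho_i-d(Z^j).$$

We have $d(Z^1)=M_iT-p_i$. The weight $d(Z^2)$ is the same if $i\in I$, and larger by $s_i$ if $i\notin I$. The sets $Z^1\setminus Q$ and $Z^2\setminus Q$ are disjoint subsets of level $i$, so the total increase on this level is at least $\kappa_i$.

Finally, $h_1$ and $h_2$ must each be raised by at least $\max\{q-p(I),0\}$. By (1), we obtain $K\ge K+|p(I)-q|$, that is, $p(I)=q$. □

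### 4.2 Partial inverse shortest path

The conclusion of [14] asks whether the shortest path problem with only weight increases remains NP-complete if all required arcs are connected to the source or sink. The dichotomy answers this for graphs that are one vertex away from the exact case.

**Corollary 4.2.** *With only weight increases, the partial inverse shortest path problem is solvable in polynomial time on two-terminal series-parallel networks. It is NP-complete on planar acyclic multigraphs of treewidth at most three that become series-parallel when the source is deleted. This holds even with unit costs and a single required arc that leaves the source.*

*Proof.* The first statement is part 1 of Theorem 4.1. For the second, membership in NP follows as above. Let $Y$ consist of the paths $x=suvt$, $y=sut$ and $z=svt$, with $r=su$ and $e=vt$. The weights $a_{ut}=a_{sv}=2$ and $a_{su}=a_{uv}=a_{vt}=1$ satisfy Lemma 3.3.

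The construction above yields a network with source $s$, sink $t_n$ and required arc $st_0$. Its other arcs are two copies each of $st_n$ and of

$$sv_i,\quad t_{i-1}v_i,\quad t_{i-1}t_i,\quad v_it_i\qquad(i\in[n]).$$

Deleting $s$ leaves a chain of triangles with doubled arcs, which is series-parallel and outerplanar. So the network is planar and has treewidth at most three. □

## 5 Conclusion

We have characterized the lower-level problems for which minimal completions are optimal for all weights and costs. Among clutters, weight decreases lead to matroids and weight increases to series-parallel networks. For weight increases and classes closed under substitution and parallel composition, no other method extends the polynomial case unless P = NP. Theorem 2.2 and Proposition 2.4 also give branching and pruning rules for the method of [14], which we have not tested computationally.

Two questions remain open. First, our reduction uses large numbers, and we do not classify the classes on which PICP-W+ is strongly NP-hard. Second, if decreases are allowed and costs are fixed to one, minimal completions are optimal for more families than those in Theorem 3.4 [19]. For that setting, we know of no characterization.
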